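\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\inner}[1]{\langle #1\rangle}

\begin{document}

\title{Hardness of Decoding Gaussian Random Fields\\ via Tensor PCA}
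\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strictly nonlinear Gaussian random fields are isotropic random polynomial maps with no term of degree below three. They have been proposed as encoders for the Gaussian wiretap channel, and their efficient decoding was left open. This paper answers the question in the negative, under the standard hardness hypothesis for tensor principal component analysis (PCA). Consider such a field of fixed degree, a uniform message, \emph{any} fixed positive rate and \emph{any} fixed finite signal-to-noise ratio (SNR). Then no polynomial-time receiver that knows the field can find a vector correlated with the message, or even tell the channel output from independent noise with non-vanishing advantage. The degree condition is sharp: a linear or quadratic term always gives an efficient test a non-vanishing advantage. When the SNR decays as a power of the message length $K$, the same hypothesis determines the exponent of the computational threshold. Efficient decoding sets in when the block length times the SNR reaches $K^{p_0/2+o(1)}$, where $p_0\ge 3$ is the lowest degree of the field. The hardness proofs are explicit average-case reductions.
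\end{abstract}

\section{Preliminaries}
A Gaussian random field of degree $\lambda$ describes $2^K$ codewords of length $N$ by about $NK^\lambda$ random coefficients. Codes of this kind descend from the spin-glass codes of Sourlas \cite{sourlas} and the encryption model of Fyodorov \cite{fyodorov}. Bereyhi, Loureiro, Krzakala, M\"uller and Schulz-Baldes \cite{source,extended} analyzed them by the replica method and predicted an all-or-nothing transition for \emph{strictly nonlinear} fields. On this basis they proposed a wiretap code. Its encoder runs in polynomial time, but its decoder averages over all messages, and a message passing decoder was left for future work. We show that strict nonlinearity, which was meant to defeat the eavesdropper, defeats every efficient receiver, provided that tensor PCA is as hard as it is believed to be.

\subsection{Contributions and Related Work}
Our main contribution is a polynomial-time reduction from tensor PCA to the detection of a message encoded by a strictly nonlinear field. It applies to the isotropic ensemble of \cite{source} at every fixed degree, positive rate and finite SNR. An efficient decoder for a single such choice of parameters would improve the \emph{exponent} of the best known threshold for tensor PCA, at all large even orders. A second reduction gives the exponent of the computational threshold when the SNR is polynomially small.

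The replica potential in \cite{source} has a local minimum at zero overlap. This suggests that message passing fails, but it says little about other algorithms: in tensor problems, spectral methods outperform message passing by polynomial factors \cite{richard}. For a homogeneous field, decoding is rank-one tensor regression with a Gaussian design. The closest hardness results for that problem concern restricted classes of algorithms, such as low-degree polynomials and statistical queries \cite{luo,dklz}. Low-degree evidence is also known for refuting random polynomial systems \cite{hsieh}.

Reductions cover all efficient algorithms, but here they meet a specific obstacle. Given the channel output, the coefficients of the field have \emph{reduced} variance in a hidden direction. Brennan and Bresler \cite{brennan} produced such negative spikes for sparse problems by inverting Wishart matrices, in a regime where the signal per sample vanishes. Lattice-based reductions such as \cite{clwe} concern periodic measurements. We know of no earlier reduction from a standard problem to Gaussian field decoding, or to Gaussian tensor regression, at a constant rate and SNR.

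Several of our tools are known: Gaussian cloning \cite{bbh}, partial traces \cite{hsss}, and the second moment method for spiked covariance models \cite{pwbm}. The way we pass a hidden linear form from one group of coefficients to the next resembles key switching in homomorphic encryption \cite{bv}. Two ingredients are new. The first is a statistically invisible inflation of the field, after which no variance has to be removed. The second is an embedding of the tensor PCA signal into the message at many different degrees.

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and, as in \cite{source}, $\inner{\mb x;\mb x'}=\mb x^\T\mb x'/K$ for $\mb x,\mb x'\in\R^K$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor, and the operator norm of a matrix or linear map. The arguments and values of a linear map are always measured in the Euclidean norm of their entries. An array is \emph{standard Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. Total variation distance is denoted by $\TV$, and $O_{\rm P}$ and $o_{\rm P}$ denote orders in probability.

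An algorithm is \emph{efficient} if it is randomized and runs in polynomial time. As is customary for reductions between Gaussian problems, real arithmetic, extraction of roots and Gaussian sampling have unit cost.

We use one fact on random matrices \cite[Theorem II.13]{davidson}. An $m\times m'$ standard Gaussian matrix with $m\le m'$ has expected norm at most $\sqrt{m'}+\sqrt m$. Moreover, its $m$ singular values lie within $\sqrt m+x$ of $\sqrt{m'}$ with probability at least $1-2e^{-x^2/2}$.

\subsection{Gaussian Random Fields}
Throughout the paper, the covariance function is a fixed polynomial
\begin{align}
\Phi(u)=\sum_{p=1}^{\lambda}\phi_pu^p,\qquad \phi_p\ge0,\qquad \Phi(1)=1.
\end{align}
The last condition normalizes the transmit power. Let $\cP=\{p:\phi_p>0\}$ and $p_0=\min\cP$. Let $\cI$ be the disjoint union of the sets $[K]^p$ over $p\in\cP$. A vector indexed by a subset of $\cI$ is identified with its extension by zeros. For $\mb x\in\R^K$, put
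\begin{align}
\mb f_p(\mb x)=(\mb x/\sqrt K)^{\otimes p},\qquad
\mb f(\mb x)=\sum_{p\in\cP}\sqrt{\phi_p}\,\mb f_p(\mb x)\in\R^{\cI}.
\end{align}

\begin{definition}
The Gaussian random field with covariance function $\Phi$ is the map $\cV(\mb x)=\mb A\mb f(\mb x)$, where $\mb A\in\R^{N\times\cI}$ is standard Gaussian. It is \emph{strictly nonlinear} if $p_0\ge3$.
\end{definition}

The $N$ components of $\cV$ are independent, and each has covariance $\mb f(\mb x)^\T\mb f(\mb x')=\Phi(\inner{\mb x;\mb x'})$. The encoder of \cite{source} is the case $\Phi(u)=u^\lambda$ with $\lambda\ge3$.

\section{Statement of Main Results}
A message $\mb s$, uniform on $\{\pm1\}^K$ and independent of the field, is encoded and sent over a Gaussian channel. The receiver knows $\mb A$ and observes
\begin{align}
\mb y=\mb A\mb f(\mb s)+\sigma\mb w,\label{eq:channel}
\end{align}
where $\sigma>0$ and $\mb w\in\R^N$ is independent standard Gaussian noise. The block length $N=N(K)$ is efficiently computable. We write
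\begin{align}
\theta=\frac1{\sigma^2},\qquad \rho=\frac1{\sqrt{1+\sigma^2}}.
\end{align}
Thus $\theta$ is the SNR, $\rho^2=\theta/(1+\theta)$, and $\rho\mb y$ is standard Gaussian.

\subsection{Pseudorandom and Undecodable Transmission}
Let $\PP_K$ be the law of $(\mb A,\mb y)$ in \eqref{eq:channel}. Let $\QQ_K$ be the law under which $\mb A$ and $\rho\mb y$ are independent and standard Gaussian. The \emph{advantage} of a test is the absolute difference between its acceptance probabilities under $\PP_K$ and $\QQ_K$.

\begin{definition}
The transmission is \emph{pseudorandom} if the advantage of every efficient test tends to zero as $K\to\infty$. It is \emph{undecodable} if $\inner{\mb s;\hat{\mb s}}\to0$ in probability for every efficient estimator $\hat{\mb s}(\mb A,\mb y)\in\R^K$ with $\|\hat{\mb s}\|^2\le K$.
\end{definition}

\subsection{Tensor PCA}
In tensor PCA of order $k$ and strength $\beta$ \cite{richard}, one observes $\mb Y\in(\R^n)^{\otimes k}$ and has to decide between
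\begin{align}
\mb Y=\mb G\qquad\text{and}\qquad \mb Y=\beta\,\mb z^{\otimes k}+\mb G.\label{eq:tpca}
\end{align}
Here $\mb G$ is standard Gaussian, and the spike $\mb z$ is independent and uniform on $\{\pm n^{-1/2}\}^n$. We call the problem \emph{solvable} if both error probabilities of some efficient test tend to zero along an infinite sequence of dimensions $n$.

\begin{hypothesis}\label{hyp}
For every even $k\ge4$ and every $\delta>0$, tensor PCA of order $k$ and strength $n^{k/4-\delta}$ is not solvable.
\end{hypothesis}

This is the usual conjecture on tensor PCA. Spectral methods attain the exponent $k/4$ \cite{richard,hss}, and sum-of-squares and low-degree lower bounds match it \cite{hkprss,kwb}. The conjecture is further supported by reductions from variants of hypergraph planted clique \cite{brennan} and from noisy $k$-XOR \cite{harbuzova}.

\subsection{The Main Results}
The first result concerns the regime of \cite{source}.

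\begin{result}\label{res:1}
Fix $\Phi$ and $\sigma>0$, and let $K/N\to R\in(0,\infty)$.
\begin{enumerate}
\item[(i)] Let the field be strictly nonlinear. If the transmission fails to be pseudorandom, or fails to be undecodable, then there is $\delta>0$ such that tensor PCA of strength $n^{(1/4-\delta)k}$ is solvable for every sufficiently large even order $k$.
\item[(ii)] If the field is not strictly nonlinear, then the transmission is not pseudorandom.
\end{enumerate}
Under Hypothesis~\ref{hyp}, the transmission is therefore pseudorandom if and only if the field is strictly nonlinear, and in that case it is undecodable.
\end{result}

The second result gives the energy that an efficient receiver needs at low SNR.

\begin{result}\label{res:2}
Let the field be strictly nonlinear. Let $\theta=K^{-\alpha}$ and $N=\lceil K^{\alpha+\nu}\rceil$ for fixed rational $\alpha,\nu>0$, so that $N\theta\sim K^\nu$.
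\begin{enumerate}
\item[(i)] If $\nu<p_0/2$ and Hypothesis~\ref{hyp} holds, then the transmission is pseudorandom and undecodable.
\item[(ii)] If $\nu>p_0/2$, then an efficient test has advantage tending to one, and an efficient estimator with $\|\hat{\mb s}\|^2=K$ achieves $|\inner{\mb s;\hat{\mb s}}|\to1$ in probability.
\end{enumerate}
\end{result}

\begin{proof}
Both results are proved in Section~\ref{sec:proof}.
\end{proof}

A few remarks clarify the scope of these statements.
\begin{itemize}
\item In the wiretap code of \cite{source}, a uniform message and a uniform prefix of proportional length are permuted and passed through the field. The input is again uniform. An estimate of the message, padded with zeros, is an estimate of the input. Under Hypothesis~\ref{hyp}, the bit error rate of every efficient decoder for that code hence tends to $1/2$. This holds for the legitimate receiver as well as for the eavesdropper.

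\item The obstruction is computational. A competitor $\mb x\in\{\pm1\}^K$ is at least as likely as $\mb s$ with probability at most
\begin{align*}
\E\exp\Big\{-\frac{\|\cV(\mb x)-\cV(\mb s)\|^2}{8\sigma^2}\Big\}
=\Big(1+\frac\theta2\big[1-\Phi(\inner{\mb s;\mb x})\big]\Big)^{-N/2}.
\end{align*}
Fix $m\in(0,1)$. By the union bound, exhaustive search achieves $|\inner{\mb s;\hat{\mb s}}|>m$ with high probability once $4^R<1+\theta[1-\Phi(m)]/2$. At any rate, this is the case for large enough SNR.

\item Both results also hold when $\mb s$ is uniform on the sphere of radius $\sqrt K$, the signal set of \cite{fyodorov}; see Section~\ref{sec:undec}.

\item Pseudorandomness here means a vanishing advantage for a uniform message. We claim neither a speed of decay nor security for messages chosen by an adversary.
\end{itemize}

\section{The Inflated Field}\label{sec:inflated}
Given $\mb s$ and $\mb y$, a row of $\mb A$ has a mean proportional to $\mb f(\mb s)$ and covariance $\mb I-\rho^2\mb f(\mb s)\mb f(\mb s)^\T$. A spiked tensor readily supplies a hidden mean, but it comes with noise of full variance. We therefore replace $\PP_K$ by a nearby law that can be generated in stages, each stage being a mean plus standard Gaussian noise. Later stages cancel the fluctuations of earlier ones, and this creates the missing variance reduction.

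In this section and the next, $\theta$ may depend on $K$ but stays bounded.

\subsection{Cells and Inflation}
Let $\cT$ be a finite ordered set that does not depend on $K$. Each $a\in\cT$ has a degree $p(a)\in\cP$. Let $\pi=(\cI_a)_{a\in\cT}$ be a random partition of $\cI$ into nonempty \emph{cells} $\cI_a\subseteq[K]^{p(a)}$ whose relative sizes $c_a=|\cI_a|/K^{p(a)}$ are deterministic. Suppose that there are numbers $\gamma_p$ with
\begin{align}
c_a\le\gamma_{p(a)}\le\tfrac12,\qquad \eta_p:=3\theta\gamma_p\le\tfrac12.\label{eq:small}
\end{align}
For $\mb s\in\{\pm1\}^K$, let $\mb u_a\in\R^{\cI_a}$ be the unit vector whose entry at $(i_1,\dots,i_p)$ is $s_{i_1}\cdots s_{i_p}/\sqrt{|\cI_a|}$. These vectors are orthonormal, and $\mb f_p(\mb s)=\sum_{a:p(a)=p}\sqrt{c_a}\,\mb u_a$. Define
\begin{align}
\bPi_p=\sum_{a:p(a)=p}\mb u_a\mb u_a^\T-\mb f_p(\mb s)\mb f_p(\mb s)^\T,\qquad
\bDelta=\sum_{p\in\cP}\eta_p\bPi_p.
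\end{align}
The $\bPi_p$ are projections onto mutually orthogonal subspaces. Hence $0\preceq\bDelta\preceq\mb I/2$. Moreover, $\bDelta\mb f(\mb s)=0$.

\begin{definition}
Draw a uniform $\mb s\in\{\pm1\}^K$ independently of $\pi$. Given both, draw the rows of $\mb A$ independently from $\mathcal N(0,\mb I+\bDelta)$, and generate $\mb y$ by \eqref{eq:channel}. The law of $(\mb A,\mb y)$ is the \emph{inflated law} $\tilde\PP_K$.
\end{definition}

\subsection{Sequential Generation}
Let $\mb A_a\in\R^{N\times\cI_a}$ consist of the columns of $\mb A$ in cell $a$.

\begin{proposition}\label{prop:seq}
There are efficiently computable numbers $\kappa_b,\tau_b=O(\sqrt\theta)$ and $\kappa_{ba}=O(\theta)$, not depending on $(\mb s,\pi)$, such that the following procedure generates the inflated law given $(\mb s,\pi)$. First draw $\mb y$ so that $\rho\mb y$ is standard Gaussian. Then, for $b\in\cT$ in increasing order, set
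\begin{align}
\mb A_b=\Big(\kappa_b\rho\mb y+\tau_b\bxi_b+\sum_{a<b}\kappa_{ba}\mb A_a\mb u_a\Big)\mb u_b^\T+\mb G_b,\label{eq:seq}
\end{align}
with fresh standard Gaussian $\bxi_b\in\R^N$ and $\mb G_b\in\R^{N\times\cI_b}$.
\end{proposition}

\begin{proof}
Given $(\mb s,\pi)$, the rows are independent, so we consider one row and its output $y$. Let $v_a$ be the inner product of the row with $\mb u_a$. The part of the row orthogonal to all $\mb u_a$ is standard Gaussian on that subspace and independent of $(\mb v,y)$. The same is true in \eqref{eq:seq}. It remains to match the law of $(\mb v,y)$.

Let $\mb e_p=(\sqrt{c_a})_{a:p(a)=p}$, which is a unit vector. The covariance $\bSigma$ of $\mb v$ is block diagonal, with blocks $\mb I+\eta_p(\mb I-\mb e_p\mb e_p^\T)$. We have $y=\mb t^\T\mb v+\sigma w$ with $t_a=(\phi_{p(a)}c_a)^{1/2}$. Here $\|\mb t\|=1$ and $\bSigma\mb t=\mb t$. Thus $\rho y$ is standard Gaussian, and $\mb v'=\mb v-\rho^2y\,\mb t$ is independent of $y$. Its covariance $\mb C$ satisfies
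\begin{align}
\mb C=\bSigma-\rho^2\mb t\mb t^\T,\qquad \mb C^{-1}=\bSigma^{-1}+\theta\,\mb t\mb t^\T.
\end{align}
For a cell $b$ of degree $p$, condition \eqref{eq:small} gives
\begin{align}
(\mb C^{-1})_{bb}=1-\frac{\eta_p(1-c_b)}{1+\eta_p}+\theta\phi_pc_b
\le1-\frac{\eta_p}3+\theta\gamma_p=1.
\end{align}
The variance of $v'_b$ given all other entries of $\mb v'$ is $1/(\mb C^{-1})_{bb}\ge1$. Its variance given only the earlier entries is at least as large. Gaussian regression therefore gives the representation
\begin{align}
v'_b=\sum_{a<b}\kappa_{ba}v'_a+\tau_b\xi_b+g_b
\end{align}
with fresh standard Gaussian $\xi_b$ and $g_b$. This is the component of \eqref{eq:seq} along $\mb u_b$, with $\kappa_b=\rho(t_b-\sum_{a<b}\kappa_{ba}t_a)$.

Finally, $\|\mb C-\mb I\|\le3\theta/2$, and every principal submatrix of $\mb C$ has an inverse of norm at most $1+\theta$. The regression vector $(\kappa_{ba})_{a<b}$ thus has norm at most $3\theta(1+\theta)/2$. Also $\tau_b^2\le C_{bb}-1\le3\theta/2$ and $\rho\le\sqrt\theta$. The stated orders follow.
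\end{proof}

\subsection{Distance to the True Field}
The inflated directions depend on $\pi$, which the receiver does not see. The next bound shows that this can hide them even from someone who knows the message.

\begin{proposition}\label{prop:tv}
Let $\bPi'_p$ be defined by the same message and an independent copy of $\pi$. Then
\begin{align}
4\,\TV(\tilde\PP_K,\PP_K)^2\le\E\exp\Big\{N\sum_{p\in\cP}\eta_p^2\tr(\bPi_p\bPi'_p)\Big\}-1.
\end{align}
\end{proposition}

\begin{proof}
Fix $\mb s$. The channel from $\mb A$ to $\mb y$ is the same under both laws, so it suffices to compare the two laws of $\mb A$. Let $q_{\bDelta}$ be the density of $\mathcal N(0,\mb I+\bDelta)$. A Gaussian integral gives
\begin{align}
\int\frac{q_{\bDelta}q_{\bDelta'}}{q_0}
&=\det\Big((\mb I+\bDelta)\big[(\mb I+\bDelta)^{-1}+(\mb I+\bDelta')^{-1}-\mb I\big](\mb I+\bDelta')\Big)^{-1/2}\notag\\
&=\det(\mb I-\bDelta\bDelta')^{-1/2}.
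\end{align}
The integral converges because the matrix in square brackets is at least $\mb I/3$. The eigenvalues of $\bDelta\bDelta'$ lie in $[0,1/4]$, where $-\log(1-x)\le2x$. The $\chi^2$-divergence of the mixture over $\pi$ from the standard Gaussian law hence satisfies
\begin{align}
1+\chi^2=\E\det(\mb I-\bDelta\bDelta')^{-N/2}\le\E\exp\{N\tr(\bDelta\bDelta')\}.
\end{align}
Now use $4\TV^2\le\chi^2$ and $\bPi_p\bPi'_{p'}=0$ for $p\ne p'$. Averaging over $\mb s$ completes the proof, by convexity.
\end{proof}

We evaluate this bound with the following lemma. A \emph{balanced split} of a set is a uniformly random partition into labeled blocks whose prescribed sizes differ by at most one.

\begin{lemma}\label{lem:split}
Let $(B_j)$ and $(B'_j)$ be independent balanced splits of a set of $L\ge J$ elements into $J$ blocks. Put
\begin{align}
W=\sum_{j,j'\in[J]}\frac{|B_j\cap B'_{j'}|^2}{|B_j|\,|B'_{j'}|}.
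\end{align}
Then $1\le W\le J$, and $\E e^{x(W-1)}\le(1-4xJ^3/L)^{-1/2}$ for $0\le x<L/(4J^3)$.
\end{lemma}

\begin{proof}
Each sum over $j'$ is at most one, so $W\le J$. The block sizes lie in $[L/(2J),2L/J]$. The variables $X_{jj'}=|B_j\cap B'_{j'}|-|B_j||B'_{j'}|/L$ sum to zero, and hence
\begin{align}
0\le W-1=\sum_{j,j'}\frac{X_{jj'}^2}{|B_j||B'_{j'}|}\le\frac{4J^4}{L^2}\cdot\frac1{J^2}\sum_{j,j'}X_{jj'}^2.\label{eq:avg}
\end{align}
Each $X=X_{jj'}$ is a centered hypergeometric variable with at most $2L/J$ draws. Hoeffding's bound for sampling without replacement \cite{hoeffding} gives $\E e^{\zeta X}\le e^{\zeta^2L/(4J)}$ for all real $\zeta$. With an independent standard Gaussian $g$ and $0\le c<J/L$, we obtain
\begin{align}
\E e^{cX^2}=\E e^{\sqrt{2c}\,gX}\le\E e^{cLg^2/(2J)}=(1-cL/J)^{-1/2}.
\end{align}
Apply Jensen's inequality to the average in \eqref{eq:avg}, and take $c=4xJ^4/L^2$.
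\end{proof}

\section{Simulation from a Spiked Tensor}\label{sec:sim}
We now carry out the recursion \eqref{eq:seq} without knowing the message. The message symbols will be monomials in the spike $\mb z$. The mean in \eqref{eq:seq} is then a known linear function of $\mb z^{\otimes k}$.

\subsection{Linear Processing}
\begin{lemma}\label{lem:lin}
Let $\mb Y=\mb M+\mb G$, where $\mb M$ is fixed and unknown and $\mb G$ is standard Gaussian. Given a linear map $\Lambda$ with $\|\Lambda\|\le1$, one can efficiently turn $\mb Y$ into $\Lambda\mb M$ plus standard Gaussian noise.
\end{lemma}
\begin{proof}
Add to $\Lambda\mb Y$ independent Gaussian noise with covariance $\mb I-\Lambda\Lambda^\T$.
\end{proof}

The choice $\Lambda\mb X=(\mb X,\dots,\mb X)/\sqrt m$ is Gaussian cloning. It turns an instance of \eqref{eq:tpca} into $m$ instances with the same spike, independent noises and strength $\beta/\sqrt m$.

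For even $D$ and $k$ with $D\le k$, let $\Tr_D:(\R^n)^{\otimes k}\to(\R^n)^{\otimes D}$ contract the last $k-D$ indices in pairs. Its output entries are sums over disjoint sets of $n^{(k-D)/2}$ input entries. Since $\|\mb z\|=1$, we have
\begin{align}
\Tr_D\mb z^{\otimes k}=\mb z^{\otimes D},\qquad\|\Tr_D\|=n^{(k-D)/4}.\label{eq:trace}
\end{align}

\subsection{The Simulator}
Fix an even order $k$. Suppose that $\pi$ can be sampled efficiently, together with a word $\omega(i)$ over the alphabet $[n]$ for each $i\in[K]$. The word of an index $(i_1,\dots,i_p)\in\cI$ is the concatenation $\omega(i_1)\cdots\omega(i_p)$. We require two properties.
\begin{enumerate}
\item[(W1)] All indices in cell $a$ have words of the same even length $D_a\le k/2$, a constant.
\item[(W2)] No word occurs more than $C_1|\cI_a|\,n^{-D_a}$ times in cell $a$, for a constant $C_1$.
\end{enumerate}

\begin{proposition}\label{prop:sim}
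Assume \eqref{eq:small}, (W1) and (W2), and put
\begin{align}
\Gamma=n^{k/4}\Big(\sqrt{N\theta}\,\max_{b}n^{-D_b/4}+\theta\max_{a<b}n^{(D_a-D_b)/4}\Big).\label{eq:Gamma}
\end{align}
For each $\beta>0$ there is a randomized map $\mb Y\mapsto(\mb A,\mb y)$, running in time polynomial in $n$, $K$ and $N$, with the following properties. If $\mb Y=\mb G$, its output is within total variation $O(\Gamma/\beta)$ of $\QQ_K$. If $\mb Y=\beta\mb z^{\otimes k}+\mb G$, its output is within $O(\Gamma/\beta)$ of $\tilde\PP_K$, uniformly in $\mb z\in\{\pm n^{-1/2}\}^n$.
\end{proposition}

\begin{proof}
\emph{The hidden message.} The simulator draws $\pi$, the words, and independent uniform signs $r_1,\dots,r_K$. For the analysis, define
\begin{align}
s_i=r_i\prod_{l\text{ in }\omega(i)}(\sqrt n\,z_l),
\end{align}
where letters are counted with multiplicity. For every $\mb z$, the signs make $\mb s$ uniform on $\{\pm1\}^K$ and independent of $\pi$.

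Let $\mb L_a$ be the $\cI_a\times[n]^{D_a}$ matrix whose row $(i_1,\dots,i_p)$ has a single nonzero entry. That entry lies in the column of the row's word and equals $r_{i_1}\cdots r_{i_p}(n^{D_a}/|\cI_a|)^{1/2}$. The simulator knows $\mb L_a$. The matrix $\mb L_a^\T\mb L_a$ is diagonal, so the definitions and (W2) give
\begin{align}
\mb L_a\mb z^{\otimes D_a}=\mb u_a,\qquad\|\mb L_a\|^2\le C_1.\label{eq:L}
\end{align}

\emph{The stages.} The simulator clones $\mb Y$ into tensors $\mb Y_b$, $b\in\cT$, of strength $\beta'=\beta/\sqrt{|\cT|}$. It draws $\mb y$ so that $\rho\mb y$ is standard Gaussian, and then treats the cells in increasing order. At stage $b$ it draws $\bxi_b$ and forms the linear map $\Lambda_b:(\R^n)^{\otimes k}\to\R^{N\times\cI_b}$ given by
\begin{align}
\Lambda_b\mb X=(\kappa_b\rho\mb y+\tau_b\bxi_b)(\mb L_b\Tr_{D_b}\mb X)^\T
+\sum_{a<b}\kappa_{ba}\,\mb A_a\mb L_a\,[\Tr_{D_a+D_b}\mb X]\,\mb L_b^\T.\label{eq:Lambda}
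\end{align}
The bracketed tensor is read as an $n^{D_a}\times n^{D_b}$ matrix. If $\|\Lambda_b\|>\beta'$, the simulator aborts and outputs zero. Otherwise it applies Lemma~\ref{lem:lin} to $\mb Y_b$ with the map $\Lambda_b/\beta'$, and calls the outcome $\mb A_b$. All arrays have polynomial size, and a Cholesky decomposition serves both for the norm test and for sampling the added noise.

The noise in $\mb Y_b$ is independent of $\Lambda_b$ and of all earlier stages. Without a spike, $\mb A_b$ is therefore a fresh standard Gaussian matrix. With a spike, it is such a matrix plus $\Lambda_b\mb z^{\otimes k}$. By \eqref{eq:trace} and \eqref{eq:L}, this shift is exactly the first term of \eqref{eq:seq}.

Until it aborts, the simulator can thus be coupled to an ideal process that never aborts. The output of that process has law $\QQ_K$ in the first case and, by Proposition~\ref{prop:seq}, law $\tilde\PP_K$ in the second. The total variation error is at most the probability, in the ideal process, that some $\|\Lambda_b\|$ exceeds $\beta'$.

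\emph{The probability of aborting.} In either ideal process, condition on the partition, the words and the signs. The $N\times n^{D_a}$ matrix $\mb A_a\mb L_a$ then has independent, identically distributed, centered Gaussian rows with covariance at most $(3C_1/2)\mb I$. Hence $\E\|\mb A_a\mb L_a\|=O(\sqrt N+n^{D_a/2})$. Using \eqref{eq:trace}, \eqref{eq:L} and the orders in Proposition~\ref{prop:seq}, we obtain
\begin{align}
\E\|\Lambda_b\|=O\Big(\sqrt{N\theta}\,n^{(k-D_b)/4}+\sum_{a<b}\theta\big(\sqrt N+n^{D_a/2}\big)n^{(k-D_a-D_b)/4}\Big)=O(\Gamma).
\end{align}
The last step uses $\theta\sqrt N=O(\sqrt{N\theta})$. Markov's inequality and a union bound over the cells finish the proof.
\end{proof}

The simulator is useful when $\Gamma$ is polynomially smaller than $n^{k/4}$. The second term of \eqref{eq:Gamma} shows two ways to achieve this. Either the SNR is polynomially small, or the word lengths increase strictly from each cell to the next.

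\section{Derivation of the Main Results}\label{sec:proof}
We first choose cells and words for the two regimes. In each regime, and for any given $\epsilon>0$, we find an order $k$, a dimension $n=n(K)$ and a strength $\beta=\beta(n)$ such that, for large $K$,
\begin{align}
\TV(\tilde\PP_K,\PP_K)\le\epsilon,\qquad \Gamma/\beta=O(n^{-c})\ \text{ for some }c>0,\qquad K,N\le n^{O(1)}.\label{eq:goal}
\end{align}
The field is assumed strictly nonlinear until Section~\ref{sec:easy}.

\subsection{Reduction at Fixed Rate and SNR}\label{sec:fixed}
\emph{Cells.} Let $J$ be a large constant, and let $B_1,\dots,B_J$ be a balanced split of $[K]$. The \emph{type} of an index $(i_1,\dots,i_p)$ is the multiset of the labels of the blocks containing $i_1,\dots,i_p$. Let $\cT$ be the set of multisets over $[J]$ whose size lies in $\cP$, and let $\cI_a$ be the set of indices of type $a$. A type has at most $p!$ orderings, so we may take $\gamma_p=p!\,(2/J)^p$. Condition \eqref{eq:small} holds for large $J$.

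Let $\mb E$ project $\R^K$ onto the span of the restrictions of $\mb s$ to the $J$ blocks. Define $\mb E'$ in the same way from an independent split. Then $\tr(\mb E\mb E')$ equals the variable $W$ of Lemma~\ref{lem:split}. The range of $\mb E^{\otimes p}$ contains $\mb f_p=\mb f_p(\mb s)$ and every $\mb u_a$ of degree $p$. It follows that $0\preceq\bPi_p\preceq\mb E^{\otimes p}-\mb f_p\mb f_p^\T$, and so
\begin{align}
\tr(\bPi_p\bPi'_p)\le\tr\big[(\mb E^{\otimes p}-\mb f_p\mb f_p^\T)(\mb E'^{\otimes p}-\mb f_p\mb f_p^\T)\big]=W^p-1\le pJ^{p-1}(W-1).
\end{align}
For large $K$ we have $N\le2K/R$. Since every $p\in\cP$ is at least three,
\begin{align}
N\sum_{p\in\cP}\eta_p^2\tr(\bPi_p\bPi'_p)\le\frac{C_0K}{J^4}(W-1),\qquad
C_0=\frac{18\theta^2}{R}\sum_{p\in\cP}p\,4^p(p!)^2.
\end{align}
For $J>4C_0$, Proposition~\ref{prop:tv} and Lemma~\ref{lem:split} yield
\begin{align}
4\,\TV(\tilde\PP_K,\PP_K)^2\le(1-4C_0/J)^{-1/2}-1.
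\end{align}
The constant $C_0$ does not depend on $J$. We fix $J$ so large that the distance is at most $\epsilon$.

\emph{Word lengths.} Define
\begin{align}
\ell_j=(\lambda+1)^J+(\lambda+1)^{j-1}\quad(j\in[J]),\qquad k_0=4\lambda\ell_J.
\end{align}
Let $k\ge k_0$ be any even order, and put $h=2\lfloor k/k_0\rfloor$, so that $k/k_0\le h\le2k/k_0$. Coordinates in $B_j$ receive words of length $d_j=h\ell_j$. Indices of type $a$ then have words of the even length $D_a=\sum_{j\in a}d_j$. As $D_a\le\lambda d_J\le k/2$, property (W1) holds.

The lowest $J$ digits of $D_a/h$ in base $\lambda+1$ are the multiplicities of the labels in $a$. Distinct types therefore have distinct lengths, and we order $\cT$ by increasing length. Since $3\ell_1-2\ell_J\ge1$,
\begin{align}
D_b-D_a\ge h\quad(a<b),\qquad D_b\ge3d_1\ge2d_J+h\quad(b\in\cT).\label{eq:gaps}
\end{align}
The second chain of inequalities is where strict nonlinearity is essential: a cell of degree two would have length at most $2d_J$.

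\emph{Words.} Let $n=n(K)$ be the largest integer with $Jn^{d_J}\le K$. Then $|B_j|\ge n^{d_j}$ for all $j$, and $K,N=O(n^{d_J})$. Assign the words of $[n]^{d_j}$ cyclically to the coordinates in $B_j$. Each word is used at most $2|B_j|n^{-d_j}$ times.

Fix an ordering $(j_1,\dots,j_p)$ of a type $a$. A word of length $D_a$ splits in one way into pieces of lengths $d_{j_1},\dots,d_{j_p}$. It thus occurs at most $2^p|B_{j_1}|\cdots|B_{j_p}|\,n^{-D_a}$ times in $B_{j_1}\times\dots\times B_{j_p}$. Summing over the distinct orderings gives (W2) with $C_1=2^\lambda$.

By \eqref{eq:Gamma} and \eqref{eq:gaps}, $\Gamma=O(n^{(k-h)/4})$. Put
\begin{align}
\delta=\frac1{8k_0},\qquad\beta=n^{(1/4-\delta)k}\ge n^{k/4-h/8}.
\end{align}
Then $\Gamma/\beta=O(n^{-h/8})$, and \eqref{eq:goal} holds. Note that $\delta$ does not depend on $k$.

\subsection{Reduction at Low SNR}\label{sec:low}
Consider the parameters of Result~\ref{res:2}(i). For each $p\in\cP$ independently, take a balanced split of $[K]^p$ into three cells. Order the cells by nondecreasing degree. With $\gamma_p=1/2$, condition \eqref{eq:small} holds for large $K$.

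Here $\tr(\bPi_p\bPi'_p)=W_p-1$, where $W_p$ is the variable of Lemma~\ref{lem:split} for $L=K^p$ and $J=3$. Since $N\eta_p^2=O(K^{\nu-\alpha})=o(K^p)$, Proposition~\ref{prop:tv} gives
\begin{align}
4\,\TV(\tilde\PP_K,\PP_K)^2\le\prod_{p\in\cP}\big(1-108N\eta_p^2K^{-p}\big)^{-1/2}-1\longrightarrow0.
\end{align}

Let $n=\lfloor\sqrt K\rfloor$ and $k=4\lambda$, and assign the words of $[n]^2$ cyclically to $[K]$. Then (W1) holds with $D_a=2p(a)$. A word occurs at most $(2K/n^2)^p$ times in $[K]^p$, and each cell of degree $p$ has at least $K^p/6$ elements. So (W2) holds with $C_1=6\cdot2^\lambda$. Finally,
\begin{align}
\Gamma=O\big(n^{k/4}(n^{\nu-p_0/2}+n^{-2\alpha})\big).
\end{align}
Hence \eqref{eq:goal} holds with $\beta=n^{k/4-\delta}$ and $\delta=\frac12\min\{p_0/2-\nu,\,2\alpha\}$.

\subsection{Proof of Pseudorandomness}\label{sec:pseudo}
In either regime, suppose that an efficient test has advantage at least $4\epsilon>0$ for infinitely many $K$. Call these lengths \emph{good}. Choose $k$, $n(K)$ and $\beta$ as above for this $\epsilon$.

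Given an instance $\mb Y$ of \eqref{eq:tpca} in dimension $n$, clone it into $m=\lceil\log^2n\rceil$ instances of strength $\beta/\sqrt m$. For each of the polynomially many $K$ with $n(K)=n$, compute two frequencies:
\begin{enumerate}
\item Run the simulator on each clone with fresh randomness, and record the fraction of outputs accepted by the test.
\item Draw $m$ independent samples of $\QQ_K$, and record the fraction accepted by the test.
\end{enumerate}
Declare a spike if the two frequencies differ by more than $\epsilon$ for some $K$. This procedure is efficient.

Given $\mb z$, or in the absence of a spike, each frequency is an average of $m$ independent bits. By Hoeffding's inequality, it is within $\epsilon/4$ of its mean except with probability $2e^{-\epsilon^2m/8}$. This probability decays faster than any power of $n$. With probability tending to one, all frequencies are therefore within $\epsilon/4$ of their means.

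By Proposition~\ref{prop:sim} and \eqref{eq:goal}, the simulation error is $O(\Gamma\sqrt m/\beta)=o(1)$. Without a spike, the two means thus differ by $o(1)$ uniformly in $K$, and no spike is declared. With a spike, the means at a good length differ by at least $4\epsilon-\epsilon-o(1)$, and a spike is declared. Both error probabilities tend to zero along the dimensions $n(K)$ of the good lengths.

Tensor PCA is hence solvable at strength $\beta$. At fixed rate and SNR this holds for every even $k\ge k_0$, as claimed in Result~\ref{res:1}(i). At low SNR it contradicts Hypothesis~\ref{hyp}.

\subsection{Proof of Undecodability}\label{sec:undec}
Suppose that an efficient estimator achieves $|\inner{\mb s;\hat{\mb s}}|\ge\epsilon$ with probability at least $\epsilon$, for some $\epsilon>0$ and infinitely many $K$. We construct a test for block length $2N$. It computes $\hat{\mb s}$ from the first $N$ rows and outputs, and then evaluates
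\begin{align}
S_\pm=\frac{\rho}{\sqrt N}\sum_{\mu=N+1}^{2N}y_\mu\cV_\mu(\pm\hat{\mb s}).
\end{align}
It accepts if $\max\{S_+,S_-\}>\rho\sqrt N\,\Phi(\epsilon)/2$.

Condition on $\hat{\mb s}$, and also on $\mb s$ if a message was sent. The mean of $S_\pm$ is zero under $\QQ_K$, and it is $\rho\sqrt N\,\Phi(\pm\inner{\mb s;\hat{\mb s}})$ under $\PP_K$. In both cases the variance is at most two. In both regimes $\rho\sqrt N\to\infty$. Chebyshev's inequality shows that the advantage is at least $\epsilon-o(1)$ for infinitely many $K$.

Doubling $N$ replaces $R$ by $R/2$ in Result~\ref{res:1}. In Result~\ref{res:2}, it is covered by a slightly larger $\nu<p_0/2$, since a test may discard rows. Section~\ref{sec:pseudo} therefore applies. This completes the proofs of Results~\ref{res:1}(i) and~\ref{res:2}(i).

For messages on the sphere, draw a Haar orthogonal $K\times K$ matrix $\mb O$ and apply $\mb O^{\otimes p}$ to the degree-$p$ part of every row of $\mb A$. This preserves $\QQ_K$. It turns $\PP_K$ into the model with message $\mb O\mb s$, which is uniform on the sphere and independent of the new coefficients. A test for the spherical model thus gives a test for the bipolar one with the same advantage. The passage from estimators to tests is unchanged.

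\subsection{Proof of the Converse Statements}\label{sec:easy}
The following arguments use only $\|\mb s\|^2=K$, so they cover both message sets. Let $p=p_0$, let $\mb A^{(p)}$ consist of the columns of $\mb A$ of degree $p$, and put
\begin{align}
\mb X=(\mb A^{(p)})^\T\mb y/\|\mb y\|\in(\R^K)^{\otimes p}.
\end{align}
Under $\QQ_K$, this tensor is standard Gaussian. Under $\PP_K$ and given $(\mb s,\mb y)$, it is Gaussian with mean $\sqrt{\phi_p}\rho^2\|\mb y\|\,\mb f_p(\mb s)$ and covariance $\mb I-\phi_p\rho^2\mb f_p(\mb s)\mb f_p(\mb s)^\T$. We can therefore write $\mb X=\mb G+\zeta\,\mb f_p(\mb s)$, where $\mb G$ is standard Gaussian and independent of $(\mb s,\mb y)$, and
\begin{align}
\zeta=\sqrt{\phi_p}\rho^2\|\mb y\|-\Big(1-\sqrt{1-\phi_p\rho^2}\Big)\mb G^\T\mb f_p(\mb s).
\end{align}
Since $N\rho^2\to\infty$, we have $\zeta^2=(1+o_{\rm P}(1))\phi_pN\rho^2$, and
\begin{align}
\frac{\|\mb X\|^2-K^p}{\sqrt{2K^p}}=\frac{\|\mb G\|^2-K^p}{\sqrt{2K^p}}+(1+o_{\rm P}(1))\frac{\phi_pN\rho^2}{\sqrt{2K^p}}.\label{eq:energy}
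\end{align}
The first term on the right is asymptotically standard Gaussian. In Result~\ref{res:1}(ii), the second term tends to a positive constant if $p=2$ and to infinity if $p=1$. Accepting when $\|\mb X\|^2>K^p$ then has non-vanishing advantage. This proves Result~\ref{res:1}(ii).

In Result~\ref{res:2}(ii), the second term of \eqref{eq:energy} diverges, and a threshold at half its deterministic size has advantage tending to one. For decoding we use tensor unfolding \cite{richard,hss}. Read $\mb X$ and $\mb G$ as $K\times K^{p-1}$ matrices. The singular value bound gives $\|\mb G\mb G^\T-K^{p-1}\mb I\|=O_{\rm P}(K^{p/2})$. The vector $\mb G(\mb s/\sqrt K)^{\otimes(p-1)}$ is standard Gaussian in $\R^K$. Hence
\begin{align}
\big\|\mb X\mb X^\T-K^{p-1}\mb I-\zeta^2\mb s\mb s^\T/K\big\|=O_{\rm P}\big(K^{p/2}+|\zeta|\sqrt K\big)=o_{\rm P}(\zeta^2),
\end{align}
because $\zeta^2$ is of order $K^\nu$ with $\nu>p/2>1$. The leading unit eigenvector of $\mb X\mb X^\T-K^{p-1}\mb I$ is thus $\pm\mb s/\sqrt K+o_{\rm P}(1)$, and power iteration approximates it efficiently. This proves Result~\ref{res:2}(ii).

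\section{Conclusions}
Under the tensor PCA hypothesis, strict nonlinearity is exactly the condition under which an isotropic polynomial Gaussian field gives a pseudorandom transmission, at any fixed positive rate and finite SNR. An efficient receiver then stays in the ``nothing'' phase even where exhaustive search recovers the message almost perfectly, up to sign. Under the same hypothesis, the wiretap code of \cite{source} has no efficient decoder. An efficiently decodable variant has to leave this setting, for instance through low-degree terms, a non-isotropic covariance or side information at the receiver.

Two regimes remain open. The first is the noiseless channel, where \eqref{eq:small} cannot hold. The second is constant SNR with $K\ll N\ll K^{p_0/2}$. Result~\ref{res:2} suggests that decoding is hard there as well, but our bound no longer hides the inflation with a constant number of blocks.

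\begin{thebibliography}{99}

\bibitem{sourlas}
N.~Sourlas, ``Spin-glass models as error-correcting codes,'' \emph{Nature}, vol.~339, pp.~693--695, 1989.

\bibitem{fyodorov}
Y.~V. Fyodorov, ``A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise,'' \emph{J. Stat. Phys.}, vol.~175, pp.~789--818, 2019.

\bibitem{source}
A.~Bereyhi, B.~Loureiro, F.~Krzakala, R.~R. M\"uller, and H.~Schulz-Baldes, ``Secure coding via Gaussian random fields,'' in \emph{Proc. IEEE ISIT}, 2022, arXiv:2205.08782.

\bibitem{extended}
A.~Bereyhi, B.~Loureiro, F.~Krzakala, R.~R. M\"uller, and H.~Schulz-Baldes, ``Bayesian inference with nonlinear generative models: Comments on secure learning,'' arXiv:2201.09986, 2022.

\bibitem{richard}
E.~Richard and A.~Montanari, ``A statistical model for tensor PCA,'' in \emph{Proc. NIPS}, 2014.

\bibitem{luo}
Y.~Luo and A.~R. Zhang, ``Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay,'' \emph{Ann. Statist.}, vol.~52, 2024.

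\bibitem{dklz}
I.~Diakonikolas, D.~M. Kane, Y.~Luo, and A.~R. Zhang, ``Statistical and computational limits for tensor-on-tensor association detection,'' in \emph{Proc. COLT}, 2023.

\bibitem{hsieh}
J.-T. Hsieh and P.~K. Kothari, ``Algorithmic thresholds for refuting random polynomial systems,'' in \emph{Proc. SODA}, 2022.

\bibitem{brennan}
M.~Brennan and G.~Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{Proc. COLT}, 2020.

\bibitem{clwe}
J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang, ``Continuous LWE,'' in \emph{Proc. STOC}, 2021, arXiv:2005.09595.

\bibitem{bbh}
M.~Brennan, G.~Bresler, and W.~Huleihel, ``Reducibility and computational lower bounds for problems with planted sparse structure,'' in \emph{Proc. COLT}, 2018.

\bibitem{hsss}
S.~B. Hopkins, T.~Schramm, J.~Shi, and D.~Steurer, ``Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors,'' in \emph{Proc. STOC}, 2016.

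\bibitem{pwbm}
A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra, ``Optimality and sub-optimality of PCA I: Spiked random matrix models,'' \emph{Ann. Statist.}, vol.~46, pp.~2416--2451, 2018.

\bibitem{bv}
Z.~Brakerski and V.~Vaikuntanathan, ``Efficient fully homomorphic encryption from (standard) LWE,'' in \emph{Proc. FOCS}, 2011.

\bibitem{davidson}
K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, North-Holland, 2001, pp.~317--366.

\bibitem{hss}
S.~B. Hopkins, J.~Shi, and D.~Steurer, ``Tensor principal component analysis via sum-of-squares proofs,'' in \emph{Proc. COLT}, 2015.

\bibitem{hkprss}
S.~B. Hopkins, P.~K. Kothari, A.~Potechin, P.~Raghavendra, T.~Schramm, and D.~Steurer, ``The power of sum-of-squares for detecting hidden structures,'' in \emph{Proc. FOCS}, 2017.

\bibitem{kwb}
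D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.

\bibitem{harbuzova}
G.~Bresler and A.~Harbuzova, ``Average-case reductions for $k$-XOR and tensor PCA,'' arXiv:2601.19016, 2026.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\end{thebibliography}
\end{document}
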